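\documentclass[11pt]{article}

\usepackage{amsmath, amssymb, amsthm}
\usepackage{mathpazo}
\usepackage[margin=2.5cm]{geometry}
\usepackage[shortlabels]{enumitem}
\setlist[enumerate]{nosep,label={\rm(\roman*)}}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\scal}[2]{\langle {#1},{#2} \rangle}
\newcommand{\To}{\rightrightarrows}
\newcommand{\RR}{\mathbb R}
\newcommand{\BB}{\mathbb B}
\newcommand{\G}{\mathcal G}
\newcommand{\D}{\mathcal D}
\newcommand{\HH}{\mathcal H}
\newcommand{\W}{\mathcal W}
\newcommand{\inte}{\operatorname{int}}
\newcommand{\ran}{\operatorname{ran}}
\newcommand{\dom}{\operatorname{dom}}
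\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\slope}{\operatorname{slope}}
\newcommand{\cran}{\overline{\operatorname{ran}}\,}
\newcommand{\cconv}{\overline{\operatorname{conv}}\,}
\allowdisplaybreaks

\begin{document}

\title{Sharp Coercivity Criteria for the Generalized Bregman Distance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}\noindent
Burachik, Dao, and Lindstrom gave sufficient conditions for the generalized Bregman distance to be coercive or supercoercive, assuming a reflexive space and compact images. We replace these by sharp criteria, valid for operators of type (D) on any Banach space and free of compactness. For the left distance we compute the asymptotic slope, under two provisos that cannot be dropped, and we derive necessary and sufficient conditions for coercivity and supercoercivity. In both variables, the known condition for coercivity already forces supercoercivity. When the two operators coincide, the condition for right coercivity forces quadratic growth. We then show that, for arbitrary maximally monotone operators, each of the two original theorems characterizes reflexivity. Every nonreflexive Banach space carries a pair of operators that satisfies their hypotheses, with any prescribed rate of growth, and whose distance is coercive in neither variable.
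\end{abstract}

\section{Introduction}

In all that follows, $X\neq\{0\}$ is a real Banach space, $X^*$ is its dual, and $\Gamma_0(X)$ denotes the proper lower semicontinuous convex functions on $X$.

The distance $f(x)-f(y)-\scal{x-y}{\nabla f(y)}$ of Bregman \cite{Bre67} is the gap in the Fenchel--Young inequality at $(x,\nabla f(y))$. Burachik and Mart\'inez-Legaz \cite{BM18} observed that any representative function $h$ of a maximally monotone operator $S\colon X\To X^*$ supplies such a gap. Given a second operator $T\colon X\To X^*$, they defined
\begin{equation}\label{e:D}
\D_T^{\flat,h}(x,y):=
\begin{cases}
\inf_{v\in Ty}\big(h(x,v)-\scal{x}{v}\big)&\text{if }(x,y)\in\dom S\times\dom T,\\
+\infty&\text{otherwise.}
\end{cases}
\end{equation}
This is the \emph{generalized Bregman distance} (GBD), which we abbreviate to $\D_T$. All lower bounds below pass to the larger variant $\D_T^{\sharp,h}$, where the infimum is replaced by a supremum.

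The growth of the GBD was studied by Burachik, Dao, and Lindstrom \cite{BDL21}, who later based their theory of envelopes and proximity operators on it \cite{BDL21b}. They use the following conditions on sequences $(a_n,b_n)$ in the graph of $S$ and $(y_n,v_n)$ in the graph of $T$:
\begin{align}
\|a_n\|\to\infty&\implies\|b_n\|\to\infty,\tag{L}\label{L}\\
\|a_n\|\to\infty&\implies\|b_n\|^2/\|a_n\|\to\infty,\tag{L$^+$}\label{L+}\\
\|y_n-a_n\|\to\infty&\implies\|v_n-b_n\|\to\infty,\tag{R}\label{R}\\
\|y_n-a_n\|\to\infty&\implies\|v_n-b_n\|^2/\|y_n-a_n\|\to\infty.\tag{R$^+$}\label{R+}
\end{align}
Leaving aside the immediate case of a bounded domain, their main results read as follows.

\begin{fact}[{\cite[Theorems~4.5 and 4.6]{BDL21}}]\label{f:BDL}
Let $X$ be reflexive, $x\in\dom S$, and $y\in\dom T$.
\begin{enumerate}
\item If $Ty$ is norm compact, then $\D_T(\cdot,y)$ is coercive under \eqref{L} and supercoercive under \eqref{L+}.
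\item If $T$ has norm compact images, then $\D_T(x,\cdot)$ is coercive under \eqref{R} and supercoercive under \eqref{R+}.
\end{enumerate}
\end{fact}

The proof bounds the gap from below by one quarter of the squared distance to the graph of $S$. A weighted form of this bound with the optimal constant $1/2$ is now known, by work of Combettes and Mayrand \cite{CM26} in reflexive spaces and of Yang \cite{Yan26a} for operators of type (D). Inserted in the arguments of \cite{BDL21}, it enlarges the class of operators but leaves the growth hypotheses unchanged. For the Fenchel--Young gap, exact criteria are classical: the growth of $f$ is dual to the boundedness of $f^*$ on balls \cite[Section~3]{BBC01}. We know of no such criteria for the GBD, and of no result on whether Fact~\ref{f:BDL} survives outside type (D).

\subsection{Outline and contributions}

Section~\ref{sec:prelim} collects the known tools. Chief among them is the Br{\o}ndsted--Rockafellar property, from which our lower bounds follow quickly.

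Section~\ref{sec:sharp} treats operators of type (D), and so covers the whole setting of Fact~\ref{f:BDL}. Theorem~\ref{t:left} gives the formula
\begin{equation}\label{e:intro}
\liminf_{\|x\|\to\infty}\frac{\D_T(x,y)}{\|x\|}=\liminf_{\|a\|\to\infty}d\big(Sa,\;Ty\cap\cran S\big)
\end{equation}
for every $h$ and every $T$, provided that the right-hand side is positive and $\dom S$ satisfies a mild condition. The inequality $\geq$ needs neither proviso. Corollary~\ref{c:left} turns this into necessary and sufficient conditions. For instance, in a reflexive space, left coercivity holds for all compact $Ty$ exactly when $S$ is surjective, and left supercoercivity holds for all bounded $Ty$ exactly when \eqref{L} does. Theorem~\ref{t:right} deals with the right distance. In particular, compactness, \eqref{L+}, and \eqref{R+} can all be dispensed with in Fact~\ref{f:BDL}; in its first part, boundedness of $Ty$ is enough.

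Section~\ref{sec:nonreflexive} shows that both parts of Fact~\ref{f:BDL} fail in \emph{every} nonreflexive space, however fast the growth demanded in \eqref{L+} and \eqref{R+} (Theorem~\ref{t:counter}). The spaces in which they hold are thus exactly the reflexive ones (Corollary~\ref{c:reflexive}). Section~\ref{sec:conclusion} lists what remains open.

\section{Preliminaries on generalized Bregman distances}\label{sec:prelim}

We write $\BB$ for the \emph{open} unit ball of $X$ or of $X^*$, and $\G(S)$ for the graph of $S$. The distance between two sets is $d(A,B):=\inf\{\|a-b\|:a\in A,\ b\in B\}$, with $\inf\varnothing=+\infty$. Closures and compactness refer to the norm topology. For $\varepsilon>0$ we put $T_\varepsilon y:=Ty+\varepsilon\BB$. The \emph{asymptotic slope} of a function $\phi$ on $X$ is
\[
\slope\phi:=\liminf_{\|x\|\to\infty}\frac{\phi(x)}{\|x\|}.
\]
The function $\phi$ is \emph{coercive} if $\phi(x)\to\infty$ as $\|x\|\to\infty$, which is the case when $\slope\phi>0$. It is \emph{supercoercive} if $\slope\phi=\infty$.

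\subsection{Representative functions}

For a maximally monotone $S$, the family $\HH(S)$ of representative functions consists of the convex, norm $\times$ weak$^*$ lower semicontinuous functions $h$ on $X\times X^*$ with $h(x,v)\geq\scal{x}{v}$, equality holding exactly on $\G(S)$. The Haraux and Fitzpatrick functions of an operator $S$ are
\[
H_S(x,v):=\sup_{(a,b)\in\G(S)}\scal{x-a}{b-v}\qquad\text{and}\qquad F_S(x,v):=H_S(x,v)+\scal{x}{v}.
\]
When $S=\partial f$ with $f\in\Gamma_0(X)$, the function $(f\oplus f^*)(x,v):=f(x)+f^*(v)$ belongs to $\HH(S)$.

\begin{fact}\label{f:basic}
Let $S$ be maximally monotone.
\begin{enumerate}
\item\label{f:family} {\rm(\cite{Fit88,BS02})} We have $F_S\in\HH(S)$, and each $h\in\HH(S)$ satisfies
\[
F_S(x,v)\leq h(x,v)\leq\sup_{(z,w)\in X\times X^*}\big(\scal{x}{w}+\scal{z}{v}-F_S(z,w)\big).
\]
\item\label{f:rock} {\rm(\cite{Roc69})} The operator $S$ is locally bounded on $\inte\dom S$. If this set is nonempty, then it is convex and dense in $\dom S$. If $X$ is reflexive, then $S$ is surjective if and only if $S^{-1}$ is locally bounded at every point of $X^*$.
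\item\label{f:minty} {\rm(\cite[Theorem~12.41]{RW})} If $\dim X<\infty$, then each of $\dom S$ and $\ran S$ has convex closure and contains the relative interior of that closure.
\end{enumerate}
\end{fact}

Since \eqref{e:D} is infinite off $\dom S$, some upper bounds will need the following condition:
\begin{equation}\tag{Q}\label{Q}
\exists\,\bar a\in\dom S\quad\forall z\in\cconv\dom S\quad\forall t\in\left]0,1\right],\qquad (1-t)z+t\bar a\in\dom S.
\end{equation}
It holds if $\dom S$ is closed and convex. By Fact~\ref{f:basic}, it also holds if $\inte\dom S\neq\varnothing$ or $\dim X<\infty$.

\subsection{Operators of type (D)}

The reader may take the following characterization as the definition of Gossez's type (D).

\begin{fact}[{\cite{MS10,Sim16}; see also \cite[Corollary~3.1]{Yan26a}}]\label{f:typeD}
A maximally monotone operator $S$ is of type (D) if and only if, for all $(x,v)\in X\times X^*$ and $\lambda>0$,
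\[
\inf_{(a,b)\in\G(S)}\Big(\frac{\lambda}{2}\|a-x\|^2+\frac{1}{2\lambda}\|b-v\|^2+\scal{a-x}{b-v}\Big)=0.
\]
This is so whenever $X$ is reflexive, and whenever $S=\partial f$ with $f\in\Gamma_0(X)$.
\end{fact}

With $A:=\|a-x\|$ and $B:=\|b-v\|$, the expression above is the sum of the nonnegative terms $(\lambda A-B)^2/(2\lambda)$ and $AB+\scal{a-x}{b-v}$. Hence, if $S$ is of type (D), then for every $\varepsilon>0$ some $(a,b)\in\G(S)$ satisfies
\begin{equation}\label{e:align}
|\lambda A-B|\leq\varepsilon\qquad\text{and}\qquad AB\leq\scal{x-a}{b-v}+\varepsilon.
\end{equation}

The next lemma restates the Br{\o}ndsted--Rockafellar property, due to Torralba and to Burachik and Svaiter \cite{BS99} in reflexive spaces, and to Marques Alves and Svaiter \cite{MS08} in the present generality. We include the short proof.

\begin{lemma}\label{l:BR}
Let $S$ be of type (D), $h\in\HH(S)$, $\alpha\in\RR$, and $\beta>0$. If $\|a-x\|\geq\alpha$ for all $a\in S^{-1}(v+\beta\BB)$, then $h(x,v)-\scal{x}{v}\geq\alpha\beta$. In particular, $h(\cdot,v)\equiv+\infty$ when $v\notin\cran S$.
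\end{lemma}
\begin{proof}
We may assume that $\alpha>0$. Use \eqref{e:align} with $\lambda=\beta/\alpha$ and $\varepsilon<\beta$. By hypothesis, $A\geq\alpha$ or $B\geq\beta$. In the first case $B\geq\beta-\varepsilon$, and in the second $A\geq(\beta-\varepsilon)/\lambda$. Either way, $H_S(x,v)+\varepsilon\geq AB\geq\alpha(\beta-\varepsilon)$. Let $\varepsilon\downarrow0$ and recall that $h\geq F_S$. If $v\notin\cran S$, then for small $\beta$ the hypothesis holds with every $\alpha$.
\end{proof}

\section{A sharp coercivity framework}\label{sec:sharp}

In this section, $S$ is maximally monotone of type (D), $h\in\HH(S)$, and $T\colon X\To X^*$ is arbitrary.

\subsection{Left coercivity and supercoercivity}

For $V\subseteq X^*$ define
\begin{equation}\label{e:rho}
\rho(V):=\liminf_{\|a\|\to\infty}d(Sa,V)=\sup\big(\{0\}\cup\{r>0: S^{-1}(V+r\BB)\text{ is bounded}\}\big),
\end{equation}
and write $\rho(v):=\rho(\{v\})$. Thus $\rho(v)>0$ means that $S^{-1}$ is locally bounded at $v$. If $V$ is nonempty and bounded, then $\rho(V)=\infty$ is equivalent to \eqref{L}. If $V$ is nonempty and compact, then passing to a convergent subsequence shows that $\rho(V)=\min_{v\in V}\rho(v)$.

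The first part of the next lemma is a local form of a standard range argument (compare Fact~\ref{f:basic}\ref{f:rock}). The second part uses the iteration from the proof of the open mapping theorem to make up for the lack of exact surjectivity.

\begin{lemma}\label{l:range}
Let $v\in\cran S$, $r>0$, and $U:=v+r\BB$. Suppose that $\|a\|\leq m$ for all $a\in S^{-1}(U)$. Then the following hold:
\begin{enumerate}
\item\label{l:range1} $U\subseteq\cran S$.
\item\label{l:range2} For each $w\in U$ there is $z\in\cconv\dom S$ with $\|z\|\leq m$ and $h(z,w)-\scal{z}{v}\leq mr$.
\end{enumerate}
\end{lemma}
\begin{proof}
\ref{l:range1}: The set $U\cap\cran S$ is nonempty and closed in the connected set $U$, so it suffices to show that it is open. For any $w$ close enough to one of its points, there are $\delta>0$ and $(a_0,b_0)\in\G(S)$ with $\|b_0-w\|<\delta$ and $w+\delta\BB\subseteq U$. Apply \eqref{e:align} at $(a_0,w)$ with $\lambda=\varepsilon=1/n$ to get $(a_n,b_n)\in\G(S)$, and put $A_n:=\|a_n-a_0\|$ and $B_n:=\|b_n-w\|$. By monotonicity,
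\[
A_nB_n\leq\scal{a_0-a_n}{b_n-w}+\tfrac1n\leq\scal{a_0-a_n}{b_0-w}+\tfrac1n\leq A_n\|b_0-w\|+\tfrac1n.
\]
If $A_n\to\infty$ along a subsequence, then eventually along it $B_n<\delta$ and hence $\|a_n\|\leq m$, which is absurd. So $(A_n)$ is bounded, and $B_n\leq(A_n+1)/n\to0$. Thus $w\in\cran S$.

\ref{l:range2}: Put $w_1:=w$. Given $w_i\in U$, use \ref{l:range1} to choose $(a_i,b_i)\in\G(S)$ with $b_i\in U$ so close to $w_i$ that $w_{i+1}:=2w_i-b_i\in U$. Then $w=\sum_{i\leq n}2^{-i}b_i+2^{-n}w_{n+1}$ for all $n$, so $w=\sum_{i\geq1}2^{-i}b_i$. Let $z:=\sum_{i\geq1}2^{-i}a_i$. Convexity and lower semicontinuity give $h(z,w)\leq\sum_i2^{-i}\scal{a_i}{b_i}$. Therefore $h(z,w)-\scal{z}{v}\leq\sum_i2^{-i}\scal{a_i}{b_i-v}\leq mr$.
\end{proof}

\begin{theorem}[The asymptotic slope of the left distance]\label{t:left}
Let $y\in\dom T$ and $V:=Ty\cap\cran S$. Then the following hold:
\begin{enumerate}
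\item\label{t:left1} $\slope\D_T(\cdot,y)\geq\rho(V)$.
\item\label{t:left2} Equality holds in \ref{t:left1} if $\rho(V)>0$ and \eqref{Q} is satisfied.
\item\label{t:left3} Equality also holds if $T=S=\partial f$ with $f\in\Gamma_0(X)$ and $h\leq f\oplus f^*$.
\item\label{t:left4} Suppose that $Ty\subseteq\cran S$. Then $\D_{T_\varepsilon}(\cdot,y)$ is coercive for $0<\varepsilon<\rho(V)$, and it vanishes on an unbounded set for $\varepsilon>\rho(V)$.
\end{enumerate}
\end{theorem}
\begin{proof}
Write $\rho:=\rho(V)$.

\ref{t:left1}: Let $0<r<\rho$, and let $m$ bound the norms of the points of $S^{-1}(V+r\BB)$. By Lemma~\ref{l:BR}, $h(x,v)-\scal{x}{v}$ is at least $r(\|x\|-m)$ for $v\in V$, and it is infinite for $v\in Ty\setminus V$. Hence $\D_T(x,y)\geq r(\|x\|-m)$ for all $x$.

For \ref{t:left2} and \ref{t:left3} we may assume that $\rho<\infty$. Choose $(a_n,b_n)\in\G(S)$ and $v_n\in V$ with $\|a_n\|\to\infty$ and $\|b_n-v_n\|\to\rho$.

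\ref{t:left2}: Let $r:=3\rho/4$ and let $m$ be as above. We may assume that $\|b_n-v_n\|<2r$, so that $u_n:=v_n-\frac12(b_n-v_n)$ lies in $v_n+r\BB$. Take $\bar a$ from \eqref{Q} and $\bar b\in S\bar a$. Choose $t_n\in\left]0,1\right[$ so small that
\[
t_n\|\bar b-v_n\|\leq1\qquad\text{and}\qquad w_n:=\frac{u_n-t_n\bar b}{1-t_n}\in v_n+r\BB.
\]
Lemma~\ref{l:range}\ref{l:range2} provides $z_n\in\cconv\dom S$ with $\|z_n\|\leq m$ and $h(z_n,w_n)-\scal{z_n}{v_n}\leq mr$. Since $v_n=\frac13b_n+\frac23u_n$, we can define $x_n$ by
\[
(x_n,v_n)=\tfrac13(a_n,b_n)+\tfrac23(1-t_n)(z_n,w_n)+\tfrac23t_n(\bar a,\bar b).
\]
Then $x_n\in\dom S$ by \eqref{Q}, and $\|x_n\|=\frac13\|a_n\|+O(1)$. As $(z,w)\mapsto h(z,w)-\scal{z}{v_n}$ is convex,
\begin{align*}
\D_T(x_n,y)\leq h(x_n,v_n)-\scal{x_n}{v_n}
&\leq\tfrac13\scal{a_n}{b_n-v_n}+mr+\tfrac23t_n\scal{\bar a}{\bar b-v_n}\\
&\leq\tfrac13\|a_n\|\,\|b_n-v_n\|+mr+\|\bar a\|.
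\end{align*}
Dividing by $\|x_n\|$ and letting $n\to\infty$, we obtain $\slope\D_T(\cdot,y)\leq\rho$.

\ref{t:left3}: Here $v_n\in\partial f(y)$ and $b_n\in\partial f(a_n)$, so
\[
\D_T(a_n,y)\leq f(a_n)-f(y)-\scal{a_n-y}{v_n}\leq\scal{a_n-y}{b_n-v_n}.
\]
Divide by $\|a_n\|$ and let $n\to\infty$.

\ref{t:left4}: We have $\rho(T_\varepsilon y\cap\cran S)\geq\rho(V+\varepsilon\BB)\geq\rho-\varepsilon$, so the first claim follows from \ref{t:left1}. The function $\D_{T_\varepsilon}(\cdot,y)$ vanishes on $S^{-1}(V+\varepsilon\BB)$, which is unbounded when $\varepsilon>\rho$.
\end{proof}

In the first two parts of the next corollary, $S$ and $h$ are fixed while $T$ and $y$ vary.

\begin{corollary}[Necessary and sufficient conditions]\label{c:left}
The following hold:
\begin{enumerate}
\item\label{c:left1} $\D_T(\cdot,y)$ is coercive whenever $Ty$ is compact if and only if $S^{-1}$ is locally bounded at every point of $X^*$. For reflexive $X$, this means that $S$ is surjective.
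\item\label{c:left2} Condition \eqref{L} is equivalent to each of {\rm(a)} and {\rm(b)} below, and under \eqref{Q} also to {\rm(c)}:
\begin{enumerate}[label={\rm(\alph*)}]
\item $\D_T(\cdot,y)$ is coercive whenever $Ty$ is bounded;
\item $\D_T(\cdot,y)$ is supercoercive whenever $Ty$ is bounded;
\item $\D_T(\cdot,y)$ is supercoercive whenever $Ty$ is compact.
\end{enumerate}
\item\label{c:left3} If $\dim X<\infty$ and $Ty$ is a nonempty compact subset of $\ran S$, then
\[
\slope\D_T(\cdot,y)=d(Ty,X^*\setminus\ran S),
\]
and $\D_T(\cdot,y)$ is coercive if and only if $Ty\subseteq\inte\ran S$.
\end{enumerate}
\end{corollary}
\begin{proof}
\ref{c:left1}: If $\rho(v)>0$ for all $v$, then $\rho(V)>0$ for all compact $V$, and Theorem~\ref{t:left}\ref{t:left1} applies. If $\rho(v)=0$ for some $v$, take $(a_n,b_n)\in\G(S)$ with $\|a_n\|\to\infty$ and $b_n\to v$. For the compact set $Ty:=\{v,b_1,b_2,\dots\}$ we get $\D_T(a_n,y)=0$. The reflexive case follows from Fact~\ref{f:basic}\ref{f:rock}.

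\ref{c:left2}: Theorem~\ref{t:left}\ref{t:left1} shows that \eqref{L} implies (b), which implies (a) and (c). If $Ty=r\BB$, then $\D_T(\cdot,y)$ vanishes on $S^{-1}(r\BB)$; hence (a) implies \eqref{L}. Now assume (c) and \eqref{Q}, and let $v\in\ran S$. By \ref{c:left1}, $\rho(v)>0$. Theorem~\ref{t:left}\ref{t:left2} with $Ty=\{v\}$ then gives $\rho(v)=\infty$, which is \eqref{L}.

\ref{c:left3}: Let $v\in\ran S$. By Fact~\ref{f:basic}\ref{f:rock}, $S^{-1}$ is bounded on compact subsets of $\inte\ran S$. Conversely, if $S^{-1}(v+r\BB)$ is bounded, then $v+r\BB\subseteq\ran S$ by Lemma~\ref{l:range}\ref{l:range1} and the closedness of $\G(S)$. So $\rho(v)=d(v,X^*\setminus\ran S)$. If $Ty\subseteq\inte\ran S$, we conclude by Theorem~\ref{t:left}\ref{t:left2}. Otherwise, by Fact~\ref{f:basic}\ref{f:minty}, the convex set $\cran S$ has a nonzero normal vector $u$ at some $v\in Ty$. Maximality gives $S^{-1}v+\RR_+u\subseteq S^{-1}v$, and $\D_T(\cdot,y)$ vanishes on this unbounded set.
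\end{proof}

\begin{example}[Both provisos in Theorem~\ref{t:left}\ref{t:left2} are needed]
Let $X=\ell^2$, $T=0$, and $h=F_S$. Let $A$ be a compact injective skew linear operator, such as the direct sum over $n$ of $1/n$ times the rotation of the plane by $\pi/2$.

For $S=A$, condition \eqref{Q} holds and $\rho(0)=0$. However, $H_S(x,0)=\sup_a\scal{x}{Aa}=\infty$ for $x\neq0$, so the slope is infinite.

Next take a unit vector $u\notin\ran A$, let $N_C$ be the normal cone operator of $C:=\{w:|\scal{u}{w}|\leq1\}$, and put $S:=(A+N_C)^{-1}$. Then $\rho(0)=1$, and $H_S(x,0)=\sup_{w\in C}\scal{x}{w}$ is finite only for $x\in\RR u$. If such an $x$ lies in $Aw+N_C(w)$, then $Aw\in\RR u$, whence $w=0$ and $x=0$. So $\D_T(\cdot,y)$ is finite only at $0$, and the slope is again infinite.
\end{example}

\subsection{Right coercivity and supercoercivity}

For the second variable we use the quantities
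\[
\kappa_0:=\inf_{t>0}\,\liminf_{\|y\|\to\infty}d\big(Ty,S(t\BB)\big)
\qquad\text{and}\qquad
\kappa(\tau):=\liminf_{\|y\|\to\infty}d\big(Ty,S(\tau\|y\|\BB)\big)\quad(\tau>0).
\]
Condition \eqref{R} implies that $\kappa_0=\kappa(\tau)=\infty$ for all $\tau<1$.

\begin{theorem}[Growth of the right distance]\label{t:right}
The following hold:
\begin{enumerate}
\item\label{t:right1} If $\kappa_0>0$, then $\D_T(x,y)\to\infty$ as $\|y\|\to\infty$, uniformly for $x$ in bounded sets. The distance $\D_{T_\varepsilon}$ has this property for $0<\varepsilon<\kappa_0$ and lacks it for $\varepsilon>\kappa_0$.
\item\label{t:right2} For every $x\in X$, $\slope\D_T(x,\cdot)\geq\sup_{\tau>0}\tau\kappa(\tau)$.
\item\label{t:right3} Condition \eqref{R} is equivalent to each of the following:
\begin{enumerate}[label={\rm(\alph*)}]
\item for every $\varepsilon>0$, $\D_{T_\varepsilon}(x,y)\to\infty$ as $\|x-y\|\to\infty$;
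\item for every $\varepsilon>0$, $\D_{T_\varepsilon}(x,y)/\|x-y\|\to\infty$ as $\|x-y\|\to\infty$.
\end{enumerate}
In particular, under \eqref{R} the distance $\D_T$ is supercoercive in each variable.
\item\label{t:right4} Let $T=S$. Suppose that, for some $r,L>0$, we have $\|a-y\|\leq L$ whenever $(a,b),(y,v)\in\G(S)$ and $\|b-v\|<r$. Then
\begin{equation}\label{e:quadratic}
\D_S(x,y)\geq\frac{r}{4L}\big(\|x-y\|-L\big)^2\qquad\text{whenever }\|x-y\|\geq L.
\end{equation}
Moreover, this hypothesis is equivalent to \eqref{R} and to \eqref{R+}.
\end{enumerate}
\end{theorem}
\begin{proof}
\ref{t:right1}: Let $0<r<\kappa_0$ and $t>0$. For all large $\|y\|$, the set $S^{-1}(Ty+r\BB)$ misses $t\BB$, so Lemma~\ref{l:BR} gives $\D_T(x,y)\geq r(t-\|x\|)$ for all $x$. As $t$ is arbitrary, the first claim follows. Replacing $T$ by $T_\varepsilon$ lowers $\kappa_0$ by at most $\varepsilon$, which settles the case $\varepsilon<\kappa_0$. If $\varepsilon>\kappa_0$, there are a bounded sequence $(a_n)$ and points $y_n$ with $\|y_n\|\to\infty$ and $Sa_n\cap T_\varepsilon y_n\neq\varnothing$. Then $\D_{T_\varepsilon}(a_n,y_n)=0$.

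\ref{t:right2}: If $0<r<\kappa(\tau)$, the same argument gives $\D_T(x,y)\geq r(\tau\|y\|-\|x\|)$ for all large $\|y\|$.

\ref{t:right3}: Condition \eqref{R} says that for each $r>0$ there is $m(r)<\infty$ such that $\|a-y\|\leq m(r)$ whenever $Sa\cap T_ry\neq\varnothing$. In that case Lemma~\ref{l:BR} gives
\[
\D_T(x,y)\geq\D_{T_\varepsilon}(x,y)\geq r\big(\|x-y\|-m(r+\varepsilon)\big)\qquad\text{for all }r>0,
\]
which proves (b) and the last assertion. Clearly (b) implies (a). Finally, (a) implies \eqref{R} because $\D_{T_r}(a,y)=0$ whenever $Sa\cap T_ry\neq\varnothing$.

\ref{t:right4}: Lemma~\ref{l:range}\ref{l:range1} gives $\cran S+r\BB=\ran S+r\BB\subseteq\cran S$, so $\ran S$ is dense in $X^*$. Let $(a,b),(y,v)\in\G(S)$. Cut the segment $[b,v]$ into $\lfloor\|b-v\|/r\rfloor+1$ equal pieces, each shorter than $r$. By density we can move the inner division points into $\ran S$ while keeping consecutive distances below $r$. Applying the hypothesis to each step, we get
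\begin{equation}\label{e:coarse}
\|a-y\|\leq L+\frac{L}{r}\|b-v\|.
\end{equation}
(This is the usual chaining argument for large distances.) By Lemma~\ref{l:BR}, $\D_S(x,y)\geq\beta(\|x-y\|-L-L\beta/r)$ for all $\beta>0$, and optimizing over $\beta$ yields \eqref{e:quadratic}. Lastly, \eqref{e:coarse} implies \eqref{R+}, which implies \eqref{R}, which implies the hypothesis.
\end{proof}

\begin{example}[Distances on $\RR$]
Let $X=\RR$ and $T=S$.
\begin{enumerate}
\item Let $S$ be the derivative of $|\cdot|^p$ with $p>1$. Then \eqref{L} holds and $\kappa(1/2)=\infty$, so every associated GBD is supercoercive in each variable. By contrast, \eqref{L+} requires $p>3/2$, and \eqref{R} requires $p\geq2$.
\item For $S=\log$, condition \eqref{L} holds, so every associated GBD is left supercoercive. Here \eqref{R} fails, but $\kappa(\tau)=\max\{0,\log(1/\tau)\}$, and Theorem~\ref{t:right}\ref{t:right2} gives $\slope\D_S(x,\cdot)\geq1/\mathrm{e}$. This bound is attained. Indeed, for $h=F_S$ and $x,y>0$, \cite[Example~3.2]{BDL21} expresses the distance through the Lambert function:
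\[
\D_S(x,y)=x\Big(\W(x\mathrm{e}/y)+\frac{1}{\W(x\mathrm{e}/y)}-2\Big)\sim\frac{y}{\mathrm{e}}\qquad\text{as }y\to\infty.
\]
\item For the identity and $h=F_S$ we have $\D_S(x,y)=\frac14(x-y)^2$, and any $r=L>0$ is admissible. Hence the exponent and the factor $1/4$ in \eqref{e:quadratic} are optimal.
\end{enumerate}
\end{example}

\begin{remark}[Sums with a convex function]
Let $\theta\in\Gamma_0(X)$ and $\gamma>0$. Since $\theta\geq\scal{\cdot}{u}-\theta^*(u)$ for all $u\in\dom\theta^*$, we have $\slope\theta\geq-d(0,\dom\theta^*)$. So $\theta+\gamma^{-1}\D_T(\cdot,y)$ is coercive once $\rho(Ty\cap\cran S)>\gamma\,d(0,\dom\theta^*)$, and $\theta+\gamma^{-1}\D_T(x,\cdot)$ is coercive once $\sup_\tau\tau\kappa(\tau)>\gamma\,d(0,\dom\theta^*)$. These are the sums whose minimizers define the proximity operators of \cite{BDL21b}.
\end{remark}

\section{Coercivity characterizes reflexivity}\label{sec:nonreflexive}

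We now show that, once type (D) is dropped, no growth condition of the form \eqref{L+} or \eqref{R+} can ensure coercivity.

\begin{theorem}[Failure in every nonreflexive space]\label{t:counter}
Let $X$ be nonreflexive, and let $\omega\colon\left[0,\infty\right[\to\left]0,\infty\right[$ be nondecreasing and unbounded. There are a maximally monotone operator $S\colon X\To X^*$ and a sequence $(y_j,v_j)_{j\geq0}$ in $\G(S)$, with distinct $y_j$, $(y_0,v_0)=(0,0)$, and $\|y_j\|\to\infty$, such that the following hold:
\begin{enumerate}
\item\label{t:c1} $\HH(S)=\{F_S\}$.
\item\label{t:c2} $\|a-y_j\|\leq\omega(\|b-v_j\|)$ for all $(a,b)\in\G(S)$ and $j\geq0$. In particular, $\|a\|\leq\omega(\|b\|)$.
\item\label{t:c3} The operator $T$ with graph $\{(y_j,v_j):j\geq0\}$ satisfies
\[
\D_T(y_j,0)=\D_T(0,y_j)=2^{-j}\qquad\text{for all }j\geq1.
\]
\end{enumerate}
\end{theorem}

Several ingredients of the construction come from earlier work. The skew matrix $(\sgn(m-n))$ is that of Gossez \cite{Gos72}. It was combined with Schauder bases by Bauschke, Borwein, Wang, and Yao \cite{BBWY12}, who obtained operators without the Br{\o}ndsted--Rockafellar property on spaces containing $c_0$ or the James space. Countably many weighted blocks occur in the counterexamples to Rockafellar's sum conjecture by Yang \cite{Yan26b} and Bo\c{t} \cite{Bot26}. Passing from a bifunction to an operator is standard; see \cite{HK10}. In our construction the blocks shrink rapidly, and each of them controls one long direction of a convex set. This set lies in the positive cone of a basic sequence, which makes the argument independent of the space.

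\subsection{Construction of the operator}

\begin{fact}[{Singer \cite{Sin62}, Pe{\l}czy\'nski \cite{Pel62}; see also \cite{Ros99}}]\label{f:wide}
If $X$ is nonreflexive, then there are a bounded basic sequence $(e_n)_{n\geq1}$ in $X$ and $e^*\in X^*$ with $\scal{e_n}{e^*}=1$ for all $n$.
\end{fact}

After scaling we may assume that $\|e_n\|\leq1$. Let $Y$ be the closed span of $(e_n)$, let $e_n^*\in X^*$ extend the coefficient functionals, and write $x(n):=\scal{x}{e_n^*}$. Put
\[
P:=\{x\in Y:x(n)\geq0\text{ for all }n\}.
\]
For $x\in P$ we have $\sum_nx(n)=\scal{x}{e^*}<\infty$. Conversely, every nonnegative summable sequence is the coefficient sequence of a point of $P$. Moreover,
\begin{equation}\label{e:l1}
\|x-z\|\leq\sum_n|x(n)-z(n)|\qquad\text{for all }x,z\in P.
\end{equation}

For $k\geq1$ choose $R_k>0$ with $\omega(R_k)\geq k2^{k+1}$. Then choose $\delta_k>0$ so small that both $k2^{k+1}\delta_kR_k$ and $2\delta_k$ are at most $2^{-k-1}\omega(0)$. Considering $R\leq R_k$ and $R\geq R_k$ separately, we see that
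\begin{equation}\label{e:delta}
k\min\{1,2^{k+1}\delta_kR\}+2\delta_k\leq2^{-k}\omega(R)\qquad\text{for all }R\geq0.
\end{equation}

Partition the positive integers into singletons $\{p_k\}$, $\{q_k\}$ and infinite sets $I_k$, where $k\geq1$. We call $\{p_k,q_k\}\cup I_k$ the \emph{$k$th block}. For $x\in P$ set
\[
\mu_k(x):=\frac{x(p_k)}{k},\qquad s_k(x):=\frac{x(q_k)}{\delta_k},\qquad\nu_k(x):=\frac1{\delta_k}\sum_{n\in I_k}x(n),
\]
and define
\begin{equation}\label{e:K}
K:=\big\{x\in P:\ \mu_k(x)\leq1,\ \ s_k(x)\leq1,\ \ |\mu_k(x)-s_k(x)|\leq\nu_k(x)\leq1\ \text{ for all }k\big\}.
\end{equation}
Let $K_0$ be the set of points of $K$ with finitely many nonzero coefficients. For $a,z\in K$ put
\begin{equation}\label{e:Phi}
\Phi(a,z):=\sum_{k\geq1}2^{-k}\Big[s_k(z)-s_k(a)+\frac1{\delta_k^2}\sum_{m,n\in I_k}\sgn(m-n)\,a(m)z(n)\Big].
\end{equation}
The series converge absolutely, and each bracket has absolute value at most $2$. Each bracket changes sign when $a$ and $z$ are exchanged, so $\Phi(a,z)=-\Phi(z,a)$. Define $Sa:=\varnothing$ for $a\notin K$, and
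\begin{equation}\label{e:S}
Sa:=\{b\in X^*:\scal{z-a}{b}\leq\Phi(a,z)\text{ for all }z\in K\}\qquad\text{for }a\in K.
\end{equation}

Neither $\nu_k$ nor the linear part of $\Phi(a,\cdot)$ need come from an element of $X^*$. The next lemma approximates such forms from below, and it is here that $e^*$ is essential.

\begin{lemma}\label{l:trunc}
Let $a\in K_0$, and let $(\gamma_n)$ be a real sequence that is bounded below. Define $\ell\colon P\to\left]-\infty,+\infty\right]$ by $\ell(z):=\sum_n\gamma_n(z(n)-a(n))$. Then there is a sequence $(b_N)$ in $X^*$ such that, for every $z\in P$,
\[
\scal{z-a}{b_N}\leq\ell(z)\qquad\text{and}\qquad\scal{z-a}{b_N}\to\ell(z).
\]
\end{lemma}
\begin{proof}
Let $\gamma_n\geq-M$ for all $n$. For $N$ so large that $a(n)=0$ for $n>N$, put $b_N:=\sum_{n\leq N}(\gamma_n+M)e_n^*-Me^*$. Then
\[
\scal{z-a}{b_N}=\sum_{n\leq N}\gamma_n(z(n)-a(n))-M\sum_{n>N}z(n).
\]
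Both claims follow, because $(z(n))$ is nonnegative and summable.
\end{proof}

\begin{proposition}[Maximality and the representative function]\label{p:S}
For all $(x,v)\in X\times X^*$,
\begin{equation}\label{e:H}
H_S(x,v)=\begin{cases}\sup_{z\in K}\big(\scal{z-x}{v}-\Phi(x,z)\big)&\text{if }x\in K,\\+\infty&\text{otherwise.}\end{cases}
\end{equation}
The operator $S$ is maximally monotone, and $\HH(S)=\{F_S\}$.
\end{proposition}
\begin{proof}
\emph{Step 1: points of $K_0$.} Let $a\in K_0$. For $z\in K$ we have $\Phi(a,z)=\Phi(a,z)-\Phi(a,a)=\sum_n\gamma_n(z(n)-a(n))$, where
\[
\gamma_{p_k}:=0,\qquad\gamma_{q_k}:=\frac{2^{-k}}{\delta_k},\qquad\gamma_n:=\frac{2^{-k}}{\delta_k^2}\sum_{m\in I_k}\sgn(m-n)\,a(m)\quad(n\in I_k).
\]
For $n\in I_k$ we have $|\gamma_n|\leq2^{-k}\nu_k(a)/\delta_k$, and $\nu_k(a)=0$ for all but finitely many $k$. So $(\gamma_n)$ is bounded below, and Lemma~\ref{l:trunc} shows that
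\begin{equation}\label{e:attain}
Sa\neq\varnothing\qquad\text{and}\qquad\sup_{b\in Sa}\scal{x-a}{b}=\Phi(a,x)\quad\text{for all }x\in K.
\end{equation}

\emph{Step 2: proof of \eqref{e:H} for $x\in K$.} Put $\psi(z):=\scal{z-x}{v}-\Phi(x,z)$. By \eqref{e:S}, $\scal{x-a}{b-v}\leq\psi(a)$ for all $(a,b)\in\G(S)$. Together with \eqref{e:attain}, this gives
\[
\sup_{K_0}\psi\leq H_S(x,v)\leq\sup_K\psi.
\]
Given $z\in K$, form $z_N$ as follows. Set all coefficients in the blocks $k>N$ to zero. For each $k\leq N$, set the coefficients beyond the first $N$ indices of $I_k$ to zero, and add their sum to the coefficient at the first index of $I_k$. This preserves $\mu_k$, $s_k$, and $\nu_k$ for $k\leq N$, so $z_N\in K_0$. Also $\sum_n|z_N(n)-z(n)|\to0$. Hence $z_N\to z$ by \eqref{e:l1}, and each bracket in $\Phi(x,z_N)$ converges to the corresponding bracket in $\Phi(x,z)$. The brackets are bounded by $2$, so $\psi(z_N)\to\psi(z)$. The two suprema therefore agree.

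\emph{Step 3: proof of \eqref{e:H} for $x\notin K$.} It suffices to find $a\in K_0$ and $u\in X^*$ with
\begin{equation}\label{e:normal}
\scal{z-a}{u}\leq0\quad\text{for all }z\in K,\qquad\text{and}\qquad\scal{x-a}{u}>0.
\end{equation}
Indeed, there is some $b\in Sa$ by \eqref{e:attain}. Then $b+tu\in Sa$ for all $t\geq0$, and $\scal{x-a}{b+tu-v}\to\infty$ as $t\to\infty$.

If $x\notin Y$, take $a=0$ and a suitable $u$ that vanishes on $Y$. If $x\in Y$ and $x(n)<0$ for some $n$, take $a=0$ and $u=-e_n^*$. Otherwise $x\in P$, and $x$ violates one of the inequalities in \eqref{e:K}. Each of these can be written as $\ell(z)\leq0$, with $\ell$ as in Lemma~\ref{l:trunc} and $(\gamma_n)$ bounded, by choosing a point $a\in K_0$ where it is an equality:
\begin{itemize}[nosep]
\item $a=ke_{p_k}+\delta_ke_{q_k}$ for $\mu_k\leq1$ and for $s_k\leq1$;
\item $a=0$ for $\pm(\mu_k-s_k)-\nu_k\leq0$;
\item $a=\delta_ke_n$, with any $n\in I_k$, for $\nu_k\leq1$.
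\end{itemize}
For the violated inequality we have $\ell(x)>0$, so $u=b_N$ satisfies \eqref{e:normal} for large $N$.

\emph{Step 4: conclusion.} If $(a,b),(a',b')\in\G(S)$, then
\[
\scal{a'-a}{b}+\scal{a-a'}{b'}\leq\Phi(a,a')+\Phi(a',a)=0,
\]
so $S$ is monotone. A pair $(x,v)$ is monotonically related to $\G(S)$ exactly when $H_S(x,v)\leq0$. By \eqref{e:H} and \eqref{e:S}, this means that $v\in Sx$. Thus $S$ is maximal.

Let $h\in\HH(S)$. For $x\notin K$ we have $h(x,v)\geq F_S(x,v)=\infty$. Let $x\in K$. By \eqref{e:H}, $F_S(z,w)\geq\scal{x}{w}+\Phi(x,z)$ for $z\in K$, and $F_S(z,w)=\infty$ for $z\notin K$. Fact~\ref{f:basic}\ref{f:family} now gives
\[
F_S(x,v)\leq h(x,v)\leq\sup_{z\in K}\big(\scal{z}{v}-\Phi(x,z)\big)=F_S(x,v).\qedhere
\]
\end{proof}

\subsection{Growth of the operator and loss of coercivity}

\begin{proof}[Proof of Theorem~\ref{t:counter}]
Take $S$ from \eqref{e:S}; then \ref{t:c1} is part of Proposition~\ref{p:S}. Let $(y_0,v_0):=(0,0)$ and, for $j\geq1$,
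\[
y_j:=je_{p_j}+\delta_je_{q_j},\qquad v_j:=\frac{2^{1-j}}{\delta_j}\,e_{q_j}^*.
\]
Then $y_j\in K$ and $\|y_j\|\geq\scal{y_j}{e^*}/\|e^*\|\geq j/\|e^*\|$.

\ref{t:c3}: Put $\sigma(z):=\sum_k2^{-k}s_k(z)$. For $z\in K$ and $j\geq1$,
\[
\Phi(0,z)=\sigma(z),\qquad\Phi(y_j,z)=\sigma(z)-2^{-j},\qquad\scal{z}{v_j}=2^{1-j}s_j(z).
\]
Hence $0\in S0$. Also $v_j\in Sy_j$, because
\[
\scal{z-y_j}{v_j}=2^{1-j}(s_j(z)-1)\leq2^{-j}(s_j(z)-1)\leq\Phi(y_j,z).
\]
In particular $0$ and $y_j$ lie in $\dom S$, and \eqref{e:H} yields
\begin{align*}
\D_T(y_j,0)&=H_S(y_j,0)=\sup_{z\in K}\big(2^{-j}-\sigma(z)\big)=2^{-j},\\
\D_T(0,y_j)&=H_S(0,v_j)=\sup_{z\in K}\big(2^{1-j}s_j(z)-\sigma(z)\big)=2^{-j}.
\end{align*}
The suprema are attained at $z=0$ and $z=y_j$, respectively.

\ref{t:c2}: Fix $(a,b)\in\G(S)$ and $j\geq0$, and put $R:=\|b-v_j\|$. By \eqref{e:S},
\begin{equation}\label{e:test}
\scal{z-a}{v_j}-\Phi(a,z)\leq\scal{z-a}{v_j-b}\leq R\|z-a\|\qquad\text{for all }z\in K.
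\end{equation}
Fix $k\geq1$. Let $\chi:=\mu_k(y_j)=s_k(y_j)$, which is $1$ if $k=j$ and $0$ otherwise. Put
\[
\alpha:=|\mu_k(a)-\chi|,\qquad\beta:=|s_k(a)-\chi|,\qquad\nu:=\nu_k(a).
\]
By \eqref{e:K}, these numbers lie in $[0,1]$, and $\alpha\leq\beta+\nu$.

For $n\in I_k$, let $z_n\in P$ have the same coefficients as $a$, except that
\[
z_n(q_k)=\chi\delta_k,\qquad z_n(n)=\alpha\delta_k,\qquad z_n(m)=0\quad\text{for }m\in I_k\setminus\{n\}.
\]
Then $|\mu_k(z_n)-s_k(z_n)|=\alpha=\nu_k(z_n)$, so $z_n\in K$. By \eqref{e:l1},
\[
\|z_n-a\|\leq\delta_k(\beta+\nu+\alpha)\leq2\delta_k(\beta+\nu).
\]
Since $z_n$ and $a$ agree outside the $k$th block, only the $k$th bracket in $\Phi(a,z_n)$ can be nonzero. As $n\to\infty$ in $I_k$, summability of $(a(m))$ gives
\[
\Phi(a,z_n)=2^{-k}\Big[\chi-s_k(a)+\frac{\alpha}{\delta_k}\sum_{m\in I_k}\sgn(m-n)\,a(m)\Big]\longrightarrow2^{-k}\big[\chi-s_k(a)-\alpha\nu\big].
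\]
If $k=j$, then $\chi-s_k(a)=\beta$ and $\scal{z_n-a}{v_j}=2^{1-k}\beta$. If $k\neq j$, then $\chi-s_k(a)=-\beta$ and $\scal{z_n-a}{v_j}=0$. In both cases the left-hand side of \eqref{e:test} at $z=z_n$ tends to $2^{-k}(\beta+\alpha\nu)$. Using $\alpha\leq1$, we obtain
\[
\alpha(\beta+\nu)\leq\beta+\alpha\nu\leq2^{k+1}\delta_kR\,(\beta+\nu).
\]
If $\beta+\nu=0$, then $\alpha=0$. So in all cases $\alpha\leq\min\{1,2^{k+1}\delta_kR\}$.

The $k$th block contributes $k\alpha+\delta_k\beta+\delta_k\nu$ to $\sum_n|a(n)-y_j(n)|$. By \eqref{e:delta}, this is at most $2^{-k}\omega(R)$. Summing over $k$ and using \eqref{e:l1}, we conclude that $\|a-y_j\|\leq\omega(R)$.
\end{proof}

\begin{corollary}[The spaces in which the coercivity theorems hold]\label{c:reflexive}
Let $S$ range over all maximally monotone operators on $X$, $h$ over $\HH(S)$, and $T$ over all operators with compact images. The following are equivalent:
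\begin{enumerate}
\item\label{c:r1} $X$ is reflexive.
\item\label{c:r2} \eqref{L} implies that $\D_T(\cdot,y)$ is supercoercive for all $y\in\dom T$.
\item\label{c:r3} \eqref{L+} implies that $\D_T(\cdot,y)$ is coercive for all $y\in\dom T$.
\item\label{c:r4} \eqref{R} implies that $\D_T(x,\cdot)$ is supercoercive for all $x\in\dom S$.
\item\label{c:r5} \eqref{R+} implies that $\D_T(x,\cdot)$ is coercive for all $x\in\dom S$.
\end{enumerate}
\end{corollary}
\begin{proof}
By Fact~\ref{f:typeD}, Corollary~\ref{c:left}\ref{c:left2}, and Theorem~\ref{t:right}\ref{t:right3}, statement \ref{c:r1} implies \ref{c:r2} and \ref{c:r4}. These imply \ref{c:r3} and \ref{c:r5}, respectively. If $X$ is not reflexive, apply Theorem~\ref{t:counter} with $\omega(t)=1+\log(1+t)$. Then
\[
\|b-v\|\geq\exp(\|a-y\|-1)-1\qquad\text{for all }(a,b)\in\G(S)\text{ and }(y,v)\in\G(T).
\]
So \eqref{R+} holds, and so does \eqref{L+} because $(0,0)\in\G(T)$. The operator $T$ is at most single-valued, yet neither $\D_T(\cdot,0)$ nor $\D_T(0,\cdot)$ is coercive.
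\end{proof}

\begin{remark}
In Theorem~\ref{t:counter} there is only one representative function, and $\D_T^{\sharp,h}=\D_T^{\flat,h}$. Hence no other choice of GBD restores coercivity. Moreover, the distance from $(y_j,0)$ to $\G(S)$ tends to infinity by \ref{t:c2}, while $H_S(y_j,0)\to0$. The graph-distance bounds of \cite{CM26,Yan26a} therefore have no analogue for general maximally monotone operators on a nonreflexive space, even at large distances and with the square replaced by any positive increasing function.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

Section~\ref{sec:sharp} showed that, for operators of type (D), the growth of the left GBD is governed by the number \eqref{e:rho}, which does not depend on the representative function. It also identified the properties of the distance to which \eqref{L} and \eqref{R} are equivalent. Section~\ref{sec:nonreflexive} showed that criteria of this kind hold for all maximally monotone operators precisely when the space is reflexive.

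\subsubsection*{Future work}

Two questions are left open. First, Theorem~\ref{t:right}\ref{t:right2} is only a lower bound, although it is attained. An exact formula for the right slope would have to involve $h$: for the logarithm, this slope is $1/\mathrm{e}$ with the Fitzpatrick function and $1$ with the Kullback--Leibler divergence. Second, the operator $T$ of Theorem~\ref{t:counter} is a restriction of $S$. We do not know in which nonreflexive spaces right coercivity can fail when \eqref{R} is imposed with $T=S$.

\end{document}
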